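\documentclass{amsart}
\usepackage{amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title[Perfect Simulation from Correlation Functions]{Perfect Simulation of Locally Stable Point Processes from their Correlation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A point process is often specified by its correlation functions, whereas dominated coupling from the past needs its Papangelou intensity. Suppose that the Papangelou intensity is bounded by a known function $H$ with finite integral $n\ge2$, and that points can be drawn with density $H/n$. We give an algorithm which returns an exact sample of every such process from the values of its correlation functions on subsets of
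$$O(n^2\log n)$$
points on average. In the worst case, order $n^2$ points are necessary even for an approximate sample. For determinantal and Pfaffian processes under the same hypothesis, another tuning of the algorithm takes $O(n^{12})$ expected real arithmetic operations and kernel evaluations. The kernel need not be Hermitian or continuous, and no spectral representation is used. Applications are given to two-type stationary models with attraction and to the thinned $\mathrm{Sine}_1$ and $\mathrm{Sine}_4$ processes in bounded windows.
\end{abstract}

\maketitle

\section{Introduction}

Gibbs point processes come with an explicit Papangelou intensity and, usually, intractable correlation functions. Kendall and M{\o}ller \cite{KM} showed that such a process can be simulated perfectly when it is locally stable, that is, when its Papangelou intensity has an integrable bound. For determinantal and Pfaffian processes the situation is reversed. The correlation functions are explicit, while the Papangelou intensity is a ratio of alternating series of multiple integrals.

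Existing methods rely on additional structure. The algorithm of Hough et al.\ \cite{Hough} needs a Hermitian kernel and, unless it is a projection, its spectral representation. Decreusefond, Flint and Low \cite{DFL} apply the method of \cite{KM} to determinantal processes. They point out that it meets the same obstacle, and they use a Fourier approximation as in \cite{LMR}. On a finite set, Gaussian elimination gives exact samples for Hermitian \cite{LGD}, non-Hermitian \cite{Poulson} and Pfaffian \cite{EJS} kernels. Lavancier and Rubak \cite{LR} describe the extension of discrete methods to continuous space as an open challenge, already in the Hermitian case.

This paper proves a counterpart of the Kendall--M{\o}ller theorem in which the input consists of the correlation functions and a stability bound of total mass $n$. Every locally stable process can then be simulated exactly by examining $O(n^2\log n)$ points on average. Over this class the number of points is optimal up to the logarithm, even among approximate samplers. For a general process we bound the number of points and not the running time. For locally stable determinantal and Pfaffian processes, a larger sample gives expected time polynomial in $n$. The exponent and the constants are large, and we make no claim of practical efficiency.

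The method is as follows. By inclusion--exclusion, the correlation functions define a signed measure on the subsets of a dense Poisson sample, whose average is exactly the target law. Sampling sequentially from it fails only on a rare event. The difficulty is to remove the resulting bias exactly, since it has to be divided by an unknown Janossy density which may be exponentially small. We view the Poisson sample as a random half of a larger one, for which all conditional expectations are finite sums, and we steer the halving towards the rare event. Iterating gives an unbiased estimator of the relative bias which is small on \emph{every} run.

The closest earlier idea is the intermediate sampling of Derezi\'nski \cite{Der} and Calandriello, Derezi\'nski and Valko \cite{CDV}, which reduces an $L$-ensemble to a finite one on a reweighted Poisson sample. There the input is a positive semidefinite likelihood kernel, so no cancellation occurs. Limits of determinantal processes on i.i.d.\ samples are studied in \cite{JK}. We also borrow several general devices: a rarely invoked expensive correction \cite{GLMP}, randomized telescoping \cite{RG}, importance sampling controlled by a Lyapunov function \cite{BG}, the smoothness argument for products of random operators \cite{HNTW}, and the two-coin algorithm \cite{GLR}.

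Section \ref{sec:Pre} fixes the notation and the model of computation. Section \ref{sec:Sim} constructs the algorithm and proves that it is exact (Theorem \ref{thm:exact}). Section \ref{sec:Run} contains the upper and lower bounds (Theorems \ref{thm:upper} and \ref{thm:lower}). Section \ref{sec:App} verifies local stability for some stationary non-Hermitian and Pfaffian models.

\section{Preliminaries}\label{sec:Pre}

Let $E$ be a Polish space with a $\sigma$-finite measure $\nu$. A configuration $\xi$ is a finite unordered list of points, $|\xi|$ is its length, and $\xi\zeta$ is the concatenation of $\xi$ and $\zeta$. We write
\[
\int\varphi(\zeta)\,d\zeta:=\sum_{k\ge0}\frac1{k!}\int_{E^k}\varphi(x_1,\dots,x_k)\,d\nu(x_1)\cdots d\nu(x_k).
\]

\begin{definition}
A finite point process $X$ has Janossy density $j$ if $\E[\varphi(X)]=\int\varphi(\xi)j(\xi)\,d\xi$ for all measurable $\varphi\ge0$. Its correlation function is $\rho(\xi)=\int j(\xi\zeta)\,d\zeta$, and its Papangelou intensity is $j(\xi x)/j(\xi)$.
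\end{definition}

\begin{definition}
The process is determinantal if $\rho(\xi)=\det(\mathbb K(x,y))_{x,y\in\xi}$ for a measurable kernel $\mathbb K:E^2\to\mathbb C$. It is Pfaffian if $\rho(\xi)=\operatorname{Pf}(\mathbb K(x,y))_{x,y\in\xi}$ for a measurable $2\times2$ matrix kernel with $\mathbb K(x,y)=-\mathbb K(y,x)^{T}$.
\end{definition}

Our standing assumption is local stability with a known bound.

\medskip
\textbf{Hypothesis (H1):} We are given a function $H\ge0$ and the number $n=\int_EH\,d\nu\in[2,\infty)$, and $j(\xi x)\le H(x)j(\xi)$ for almost all $\xi$ and $x$.
\medskip

An algorithm may draw independent points with law $H\,d\nu/n$, and may evaluate $H$ and $\rho$ (or $\mathbb K$, when there is a kernel). It has no other information on $X$. Running time is counted in the real number model. Arithmetic operations, comparisons, exponentials, evaluations of $H$ or $\mathbb K$, and draws of a point, of a uniform variable or of an integer with an explicit law all have unit cost.

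In the rest of this section and in Sections \ref{sec:Sim} and \ref{sec:Run}, we use $\mu=H\nu$ as reference measure. This divides $j$ and $\rho$ by $\prod_{x\in\xi}H(x)$, and a kernel by $\sqrt{H(x)H(y)}$. Thus
\begin{equation}\label{eq:LS}
\mu(E)=n,\qquad j(\xi x)\le j(\xi).
\end{equation}
We may assume that \eqref{eq:LS} holds everywhere, by setting $j$ to zero on each configuration that contains a violation of it. We define $\rho$ from this version of $j$. The choice of version does not affect our algorithm, which evaluates $\rho$ only on lists of distinct terms of an i.i.d.\ sequence with law $\mu/n$.

\begin{lemma}\label{lem:V}
For $0\le s\le1$ let $V_s(\xi)=\int(-s)^{|\zeta|}\rho(\xi\zeta)\,d\zeta$. Then $V_0=\rho\le 1$, $V_1=j$, and
\[
0\le V_s(\xi x)\le V_s(\xi),\qquad e^{-n}\rho(\xi)\le V_s(\xi)\le\rho(\xi).
\]
\end{lemma}
\begin{proof}
Since $0\le j\le j(\emptyset)\le1$, all series converge absolutely. The binomial formula gives $V_s(\xi)=\int(1-s)^{|\zeta|}j(\xi\zeta)\,d\zeta$. The claims follow from \eqref{eq:LS}, from $\rho(\emptyset)=1$ and from $\int d\zeta=e^n$.
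\end{proof}

For configurations $\alpha,\beta$ and real weights $(w_y)_{y\in\beta}$, put $w^\zeta=\prod_{y\in\zeta}w_y$ and
\begin{equation}\label{eq:W}
W(\alpha,\beta;w)=\sum_{\zeta\subseteq\beta}w^\zeta\rho(\alpha\zeta).
\end{equation}

\begin{lemma}\label{lem:eval}
For a determinantal or Pfaffian process, \eqref{eq:W} can be computed in $O((1+|\alpha|+|\beta|)^3)$ operations.
\end{lemma}
\begin{proof}
Delete the points with $w_y=0$, and form the matrix of $\mathbb K$ on $\alpha\beta$. For each $y\in\beta$, add $w_y^{-1}$ to the diagonal entry at $y$, or add $w_y^{-1}\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ to the diagonal block at $y$. Expanding in the added terms shows that $W$ is $w^\beta$ times the determinant, respectively the Pfaffian, of the result.
\end{proof}

We use the multivariate Mecke formula \cite[Theorem 4.4]{LP}: if $\Pi$ is a Poisson process whose intensity is $t$ times the reference measure, then
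\begin{equation}\label{eq:Mecke}
\E\sum_{\xi\subseteq\Pi}\varphi(\xi,\Pi\setminus\xi)=\int t^{|\xi|}\,\E[\varphi(\xi,\Pi)]\,d\xi
\end{equation}
whenever $\varphi\ge0$ or either side converges absolutely. We also use the following Bernoulli factory.

\begin{proposition}[Huber {\cite[Theorem 1]{Huber}}]\label{prop:Huber}
Let $0<\varepsilon<1$ be given. There is an algorithm which turns independent flips of a coin of unknown bias $q\le(1-\varepsilon)/2$ into one flip of a coin of bias $2q$. It uses at most $19/\varepsilon$ flips on average, and $O(1)$ operations per flip.
\end{proposition}

\section{Simulation}\label{sec:Sim}

The algorithm has one tuning parameter, an even integer $p\ge C_2\log n$. Set $t=C_1pn$ and, for $l\ge0$,
\begin{gather*}
t_l=2^lt,\qquad p_l=p\lceil2^{l/3}\rceil,\qquad d_l=2^{-l/3}/50,\qquad B_l=3+\frac1{l+1},\\
\theta_l=\frac12+2\sum_{i<l}d_i,\qquad \kappa_l=e^{-p/2}2^{-l^2/6},\qquad\kappa=\sum_{l\ge0}\kappa_l .
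\end{gather*}
Note that $1/2\le\theta_l<1$. We fix the absolute constant $C_1$, and then $C_2$, so large that for all $l\ge0$
\begin{gather}
t_{l+1}\ge432\,e^6\,np_l/d_l^2,\label{eq:P1}\\
e^{p_l}\ge(B_l/B_{l+1})^{p_l}\ge100\,nt_{l+1},\label{eq:P2}\\
\kappa_{l+1}\ge\max(8d_l\kappa_l,\ 16\cdot8^le^{-p_l}),\qquad\kappa\le1/2.\label{eq:P3}
\end{gather}
For \eqref{eq:P1}, use $p_l/d_l^2\le5000\,p\,2^l$. For \eqref{eq:P2}, use $\log(B_l/B_{l+1})\ge1/(4(l+1)(l+2))$. For \eqref{eq:P3}, use $\kappa_{l+1}/\kappa_l=2^{-l/3-1/6}$ and $p_l-p/2\ge p\,2^{l/3}/2$.

Each point that we draw receives an independent uniform mark in $[0,1]$. The reference measure becomes $\tilde\mu=\mu\otimes\mathrm{Leb}$, and $j$ and $\rho$ ignore the marks. We write $\xi_{<y}$ for the points of $\xi$ whose marks are smaller than that of $y$. A \emph{Poisson sample of level $l$} is a Poisson process with intensity $t_l\tilde\mu$.

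\subsection{Sequential sampling on a Poisson sample}

Write $W(\alpha,\beta)$ for \eqref{eq:W} with all weights equal to $-1/t$. Then $W(\emptyset,\emptyset)=1$ and
\begin{equation}\label{eq:branch}
W(\alpha,\beta)=t^{-1}W(\alpha y,\beta)+W(\alpha,\beta y).
\end{equation}
Algorithm \ref{alg:Propose} treats the two terms as the weights of keeping and of discarding $y$, as long as neither is negative.

\begin{algorithm}
\caption{Propose}\label{alg:Propose}
\begin{algorithmic}
\STATE \textbf{Sample} a Poisson sample $\Omega$ of level $0$; $\alpha\leftarrow\emptyset$; $\beta\leftarrow\emptyset$;
\FOR{$y\in\Omega$ in increasing order of marks}
\IF{$W(\alpha y,\beta)<0$ or $W(\alpha,\beta y)<0$}
\RETURN FAIL
\ENDIF
\STATE with probability $W(\alpha y,\beta)/(tW(\alpha,\beta))$ set $\alpha\leftarrow\alpha y$, otherwise $\beta\leftarrow\beta y$;
\ENDFOR
\RETURN $\alpha$
\end{algorithmic}
\end{algorithm}

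For disjoint marked configurations $\xi$ and $\Pi$, let $\chi(\xi,\Pi)$ be the indicator of the condition
\[
W(\xi_{<y}\,y,\Pi_{<y})\ge0\quad\text{and}\quad W(\xi_{<y},\Pi_{<y}\,y)\ge0\qquad\text{for all }y\in\xi\cup\Pi .
\]

\begin{lemma}\label{lem:propose}
On the event that it does not fail, the output of Algorithm \ref{alg:Propose} has the sub-probability density
\[
a(\xi)=\E[W(\xi,\Pi)\chi(\xi,\Pi)],
\]
where $\Pi$ is a Poisson sample of level $0$. Moreover $\E[W(\xi,\Pi)]=j(\xi)$.
\end{lemma}
\begin{proof}
Condition on $\Omega$, fix $\xi\subseteq\Omega$, and let $\Pi=\Omega\setminus\xi$. If $\chi(\xi,\Pi)=0$, the algorithm cannot return $\xi$. If $\chi(\xi,\Pi)=1$, then by \eqref{eq:branch} and induction, each state $(\alpha,\beta)$ on the path to $\xi$ is reached with probability $t^{-|\alpha|}W(\alpha,\beta)$. This includes the case where a weight vanishes, since both terms on the right of \eqref{eq:branch} then vanish. So $\xi$ is returned with probability $t^{-|\xi|}W(\xi,\Pi)\chi(\xi,\Pi)$, and \eqref{eq:Mecke} gives the first claim. By \eqref{eq:Mecke} again, $\E[W(\xi,\Pi)]=V_1(\xi)=j(\xi)$.
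\end{proof}

It remains to accept the proposal with probability proportional to $j(\xi)/a(\xi)$. Until the end of Section \ref{sub:bias} we fix a marked configuration $\xi$ with $|\xi|\le10n$ and $\rho(\xi)>0$.

\subsection{Good samples}

Define the following functions of a marked configuration $\zeta$:
\begin{align*}
f_*(\zeta)&=\rho(\xi\zeta)/\rho(\xi),\\
f_{y,1}(\zeta)&=\mathbf 1_{\{\zeta=\zeta_{<y}\}}\,\rho(\xi_{<y}\,y\,\zeta)/\rho(\xi_{<y}\,y),\\
f_{y,0}(\zeta)&=\mathbf 1_{\{\zeta=\zeta_{<y}\}}\,\bigl(\rho(\xi_{<y}\,\zeta)-t^{-1}\rho(\xi_{<y}\,y\,\zeta)\bigr)/\rho(\xi_{<y}).
\end{align*}
They take values in $[0,1]$. Let $\mathcal F(\Pi)$ consist of $f_*$ and of the $f_{y,0},f_{y,1}$ with $y\in\xi\cup\Pi$. We omit $f_{y,1}$ when its denominator is zero, in which case $W(\xi_{<y}\,y,\cdot)=0$.

Put $\hat f(\eta)=\int(-1)^{|\zeta|}f(\eta\zeta)\,d\zeta$. If $y$ has mark $s$, then $\hat f_{y,i}$ is obtained by replacing $\rho$ with $V_s$ in the numerator of $f_{y,i}$. The same holds for $f_*$ with $s=1$. By Lemma \ref{lem:V}, each of these functions satisfies
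\begin{equation}\label{eq:hat}
\hat f(\emptyset)\ge e^{-n}/2,\qquad 0\le\hat f(\eta)\le2\hat f(\emptyset).
\end{equation}

For $\eta\subseteq\Pi$ we define the empirical version of $\hat f(\eta)$, a term that controls the number of points, and a norm:
\begin{gather*}
Z_l^f(\eta;\Pi)=\sum_{\zeta\subseteq\Pi\setminus\eta}(-1/t_l)^{|\zeta|}f(\eta\zeta),\qquad
F_l(\Pi)=e^{-6n}(1+4/t_l)^{|\Pi|},\\
S_l^f(\Pi)=\max\Bigl(F_l(\Pi),\ \max_{\eta\subseteq\Pi}B_l^{-|\eta|}|Z_l^f(\eta;\Pi)|\Bigr).
\end{gather*}
We write $Z_l^f(\Pi)$ when $\eta=\emptyset$, and we drop the superscript when $f=f_*$.

\begin{definition}
A configuration $\Pi$ is good at level $l$ if $Z_l^f(\Pi)\ge\theta_lS_l^f(\Pi)$ for every $f\in\mathcal F(\Pi)$.
\end{definition}

Goodness involves no integral, so it can be tested. If $\Pi$ is good at level $0$, then $\chi(\xi,\Pi)=1$. We always have $|Z_l^f(\eta;\Pi)|\le(1+1/t_l)^{|\Pi|}\le e^{|\Pi|/t_l}$. Since $1+4/t_l\ge e^{3/t_l}$,
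\begin{equation}\label{eq:large}
|\Pi|>6nt_l\quad\Longrightarrow\quad F_l(\Pi)\ge e^{2|\Pi|/t_l}\ \text{ and $\Pi$ is not good at level $l$.}
\end{equation}
Let $m=\lceil18n\rceil$, so that
\begin{equation}\label{eq:trunc}
3^{-m}e^{12n}\le e^{-6n}\le F_l(\Pi).
\end{equation}
If $|\Pi|\le6nt_l$, only the sets with $|\eta|\le m$ therefore matter in $S_l^f(\Pi)$.

\begin{lemma}\label{lem:good}
There is $c=c(n)>0$ such that, for all large $l$, a Poisson sample of level $l$ is good with probability at least $1-e^{-ct_l}$.
\end{lemma}
\begin{proof}
Let $\varepsilon=e^{-n}/10$ and $N=|\Pi|$. Suppose that $|N/t_l-n|\le1/10$ and that
\begin{equation}\label{eq:close}
|Z_l^f(\eta;\Pi)-\hat f(\eta)|\le\varepsilon\qquad\text{for all }f\in\mathcal F(\Pi),\ \eta\subseteq\Pi,\ |\eta|\le m.
\end{equation}
By \eqref{eq:hat}, $Z_l^f(\Pi)\ge0.8\hat f(\emptyset)\ge0.4e^{-n}$. For $1\le|\eta|\le m$ we have $B_l^{-|\eta|}|Z_l^f(\eta;\Pi)|\le2.2\hat f(\emptyset)/3$. Also $F_l(\Pi)\le e^{-2n+0.4}\le0.4e^{-n}$. Hence $S_l^f(\Pi)=Z_l^f(\Pi)$ for every $f$, and $\Pi$ is good.

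To estimate the probability of \eqref{eq:close}, let $h$ be any measurable function of configurations with values in $[0,1]$. Then
\[
\bigl|\E[Z_l^h(\Pi)\mid N]-\hat h(\emptyset)\bigr|\le\sum_{k\ge0}\frac1{k!}\Bigl|\frac{N(N-1)\cdots(N-k+1)}{t_l^k}-n^k\Bigr|.
\]
By dominated convergence there is $\varepsilon'\in(0,1/10)$, depending only on $n$, such that this is at most $\varepsilon/2$ when $|N/t_l-n|\le\varepsilon'$ and $l$ is large. That condition on $N$ fails with probability exponentially small in $t_l$. Given such an $N$, the points are i.i.d., and changing one of them changes $Z_l^h(\Pi)$ by at most $e^{n+1}/t_l$. The bounded differences inequality \cite{McD} gives
\[
\Pr\bigl(|Z_l^h(\Pi)-\hat h(\emptyset)|>\varepsilon\bigr)\le4e^{-c't_l},
\]
with $c'=c'(n)>0$ independent of $h$.

Now apply \eqref{eq:Mecke} to the points of $\eta$, and also to $y$ when $f=f_{y,i}$ with $y\in\Pi$, and take $h=f(\eta\,\cdot)$. Here we use that $f_{y,i}$ vanishes on sets containing $y$. The expected number of violations of \eqref{eq:close} is at most $(1+20n+2nt_l)(1+nt_l)^m\cdot4e^{-c't_l}$, and the lemma follows.
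\end{proof}

The constant $c(n)$ is exponentially small in $n$. It is used only to identify a limit and does not enter the cost.

\subsection{Halving a sample}

The next lemma is the main estimate. A random half of a good sample is normally good. The lemma shows that the exceptions can be sampled with a uniformly small weight.

\begin{lemma}\label{lem:split}
There is a randomized procedure $\mathrm{Split}_l$ which, given a configuration $\Pi$, returns a partition $(\Pi^+,\Pi^-)$ of $\Pi$ and a weight $L>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every $\varphi$, $\E[L\varphi(\Pi^+,\Pi^-)]$ is the average of $\varphi$ over the $2^{|\Pi|}$ ordered partitions of $\Pi$.
\item[(b)] On every run, $L\,(S_l(\Pi^+)+S_l(\Pi^-))\le8S_{l+1}(\Pi)$.
\item[(c)] If $\Pi$ is good at level $l+1$, then on every run either
\[
L\,(S_l(\Pi^+)+S_l(\Pi^-))\le8e^{-p_l}S_{l+1}(\Pi),
\]
or else $\Pi^+$ is good at level $l$, $L\le2$, and $|Z_l(\Pi^+)-Z_l(\Pi^-)|\le2d_lS_{l+1}(\Pi)$.
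\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Pi=\{y_1,\dots,y_N\}$, and encode the partition by signs: $\Pi^\pm=\{y_k:\epsilon_k=\pm1\}$. Suppose that $\Psi_i=\Psi_i(\epsilon_1,\dots,\epsilon_i)>0$ is a supermartingale when the signs are independent and uniform. The procedure chooses the signs one at a time, giving the two values of $\epsilon_i$ probabilities proportional to $\Psi_i$. It returns the likelihood ratio
\begin{equation}\label{eq:L}
L=\prod_{i=1}^N\frac{\Psi_i(\epsilon_1,\dots,\epsilon_{i-1},1)+\Psi_i(\epsilon_1,\dots,\epsilon_{i-1},-1)}{2\Psi_i(\epsilon_1,\dots,\epsilon_i)}\le\frac{\Psi_0}{\Psi_N}.
\end{equation}
Then (a) holds, and it remains to choose $\Psi$.

For $\sigma=\pm1$ and $0\le i\le N$, let $w^{\sigma,i}$ give to $y_k$ the weight $-(1+\sigma\epsilon_k)/t_{l+1}$ if $k\le i$, and the weight $-1/t_{l+1}$ if $k>i$. The initial vector $w^0$ does not depend on $\sigma$. The final vector $w^{\sigma,N}$ equals $-1/t_l$ on $\Pi^\sigma$ and $0$ elsewhere. Consider the multi-affine polynomials
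\[
P^f(w)=\sum_{\zeta\subseteq\Pi}w^\zeta f(\zeta),\qquad F(w)=e^{-6n}\prod_{y\in\Pi}(1-4w_y),
\]
and let $\partial_\eta=\prod_{y\in\eta}\partial/\partial w_y$. At $w^0$ we have $\partial_\eta P^f=Z^f_{l+1}(\eta;\Pi)$ and $F=F_{l+1}(\Pi)$. At $w^{\sigma,N}$ we have $\partial_\eta P^f=Z^f_l(\eta;\Pi^\sigma)$ for $\eta\subseteq\Pi^\sigma$, and $F=F_l(\Pi^\sigma)$.

\smallskip
\emph{Case 1: $N>6nt_{l+1}$.} By \eqref{eq:large}, $\Pi$ is not good, so only (b) is needed. Also by \eqref{eq:large}, $|Z_l(\eta;\Pi^\sigma)|\le e^{2N/t_{l+1}}\le F(w^0)$. Thus $S_l(\Pi^\sigma)\le F(w^{\sigma,N})+F(w^0)$. Take the martingale
\[
\Psi_i=1+\bigl(F(w^{+,i})+F(w^{-,i})\bigr)/F(w^0).
\]
Since $\Psi_0=3$, \eqref{eq:L} gives $L\,(S_l(\Pi^+)+S_l(\Pi^-))\le6F(w^0)\le6S_{l+1}(\Pi)$.

\smallskip
\emph{Case 2: $N\le6nt_{l+1}$.} Fix $f\in\mathcal F(\Pi)$ and $\sigma$. Abbreviate
\[
S=S^f_{l+1}(\Pi),\quad w^i=w^{\sigma,i},\quad q=p_l,\quad r=B_{l+1}/B_l,\quad\gamma=e^{-3}d_l,
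\]
and put $D_\eta(w)=B_l^{-|\eta|}\partial_\eta P^f(w)/S$. By the definition of $S$, $|D_\eta(w^0)|\le r^{|\eta|}$. All weights have modulus at most $2/t_{l+1}$, so $|\partial_\eta P^f(w^i)|\le e^{12n}$. With \eqref{eq:trunc} this gives
\begin{equation}\label{eq:tail}
|D_\eta(w^i)|\le r^{|\eta|}\qquad\text{for }|\eta|>m\text{ and all }i.
\end{equation}

Let $A_i$ be the real vector with coordinates
\[
D_\eta(w^i)-D_\eta(w^0)\quad(\eta\subseteq\Pi,\ |\eta|\le m),\qquad \bigl(F(w^i)-F(w^0)\bigr)/S,
\]
and one further coordinate, constantly equal to $\gamma$. Let $\|\cdot\|$ be the $\ell^q$ norm. Then $\|A_i\|\ge\|A_0\|=\gamma$.

By multi-affinity, $A_i=A_{i-1}+\epsilon_iY_i$, where $Y_i$ depends only on the earlier signs. The coordinate $\eta$ of $Y_i$ is zero if $y_i\in\eta$. Otherwise it has modulus $(B_l/t_{l+1})|D_{\eta y_i}(w^{i-1})|$. The coordinate associated with $F$ has modulus at most $(4/t_{l+1})F(w^{i-1})/S$. The map $\eta\mapsto\eta y_i$ is injective and misses the empty set, and $F(w^0)/S\le1=r^{|\emptyset|}$. The triangle inequality and \eqref{eq:tail} therefore give
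\[
\|Y_i\|\le\frac4{t_{l+1}}\Bigl(\|A_{i-1}\|+\Bigl(\sum_{\eta\subseteq\Pi}r^{q|\eta|}\Bigr)^{1/q}\Bigr)\le\frac{4(\|A_{i-1}\|+2)}{t_{l+1}}\le\frac{12\|A_{i-1}\|}{\gamma t_{l+1}}.
\]
Here we used that the sum equals $(1+r^q)^N$, which is at most $e$ by \eqref{eq:P2}.

Since $q$ is even, the binomial formula and H\"older's inequality give, for real vectors $A\ne0$ and $Y$,
\[
\frac{\|A+Y\|^q+\|A-Y\|^q}2\le\sum_{k\text{ even}}\binom qk\|A\|^{q-k}\|Y\|^k\le\|A\|^q\exp\Bigl(\frac{q^2\|Y\|^2}{2\|A\|^2}\Bigr).
\]
Hence, with $\lambda=72q^2/(\gamma t_{l+1})^2$, the sequence
\[
\Psi_i^{f,\sigma}=e^{-\lambda i}(\|A_i\|/\gamma)^q
\]
is a supermartingale starting from $1$. By \eqref{eq:P1}, $\lambda N\le q$.

Let $\Psi_i$ be $1$ plus the average of $\Psi_i^{f,\sigma}$ over all pairs $(f,\sigma)$, so that $\Psi_0=2$. There are at most $2(1+20n+2N)\le e^q$ pairs, by \eqref{eq:P2}. Let $\Delta$ be the largest modulus of a coordinate of $A_N$, over all pairs. Then
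\[
\Psi_N\ge1+e^{-2q}(\Delta/\gamma)^q=1+(e\Delta/d_l)^q .
\]
By the definition of $\Delta$ and by \eqref{eq:tail}, for all $f\in\mathcal F(\Pi)$ and both $\sigma$,
\begin{equation}\label{eq:child}
S_l^f(\Pi^\sigma)\le(1+\Delta)S^f_{l+1}(\Pi),\qquad|Z_l^f(\Pi^\sigma)-Z^f_{l+1}(\Pi)|\le\Delta S^f_{l+1}(\Pi).
\end{equation}

If $\Delta>d_l$, then $1+\Delta\le2\Delta/d_l$, and \eqref{eq:L} gives $L(1+\Delta)\le4e^{-q}$. This proves (b) and the first alternative of (c).

If $\Delta\le d_l$, then $L\le2$ and \eqref{eq:child} give (b) and the bound on $|Z_l(\Pi^+)-Z_l(\Pi^-)|$. If moreover $\Pi$ is good, then for $f\in\mathcal F(\Pi^+)\subseteq\mathcal F(\Pi)$,
\[
Z_l^f(\Pi^+)\ge(\theta_{l+1}-d_l)S_{l+1}^f(\Pi)\ge\frac{\theta_{l+1}-d_l}{1+d_l}S_l^f(\Pi^+)\ge\theta_lS_l^f(\Pi^+).
\]
So $\Pi^+$ is good, and the second alternative of (c) holds.
\end{proof}

\subsection{Estimating the relative bias}\label{sub:bias}

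We define randomized functions $g_l$ and $u_l$ of a configuration. Start with
\[
g_0(\Pi)=Z_0(\Pi)\,(1-\chi(\xi,\Pi)).
\]
Given the value of $g_l(\Pi)$, put $u_l(\Pi)=g_l(\Pi)/Z_l(\Pi)$ if $\Pi$ is good at level $l$, and $u_l(\Pi)=0$ otherwise. To evaluate $g_{l+1}(\Pi)$, call $\mathrm{Split}_l(\Pi)$, evaluate $g_l(\Pi^+)$ once with fresh randomness, and set
\begin{equation}\label{eq:rec}
g_{l+1}(\Pi)=L\,\bigl(g_l(\Pi^+)-u_l(\Pi^+)Z_l(\Pi^-)\bigr).
\end{equation}
The second half $\Pi^-$ supplies an independent estimate of the unknown denominator $j(\xi)/\rho(\xi)$.

\begin{proposition}\label{prop:bias}
On every run $|u_l|\le\kappa_l$. If $\Pi_l$ is a Poisson sample of level $l$, then
\[
\sum_{l\ge0}\E[u_l(\Pi_l)]=1-\frac{a(\xi)}{j(\xi)} .
\]
\end{proposition}
\begin{proof}
We show by induction that $|g_l|\le8^lS_l$ and $|u_l|\le\kappa_l$. For $l=0$ we have $|g_0|\le S_0$, and $u_0=0$ because $\chi=1$ on good configurations. Assume the bounds at level $l$. As $\kappa_l\le1$,
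\[
|g_{l+1}(\Pi)|\le8^lL\,(S_l(\Pi^+)+S_l(\Pi^-)),
\]
which is at most $8^{l+1}S_{l+1}(\Pi)$ by Lemma \ref{lem:split}(b).

Let $\Pi$ be good at level $l+1$, so that $S_{l+1}(\Pi)\le2Z_{l+1}(\Pi)$. In the first alternative of Lemma \ref{lem:split}(c), the last display gives $|u_{l+1}(\Pi)|\le16\cdot8^le^{-p_l}$. In the second, $\Pi^+$ is good, so that
\[
g_{l+1}(\Pi)=L\,u_l(\Pi^+)\bigl(Z_l(\Pi^+)-Z_l(\Pi^-)\bigr),
\]
and $|u_{l+1}(\Pi)|\le8d_l\kappa_l$. In both cases \eqref{eq:P3} closes the induction.

Since $S_l(\Pi)\le(1+4/t_l)^{|\Pi|}$, we have $\E[S_l(\Pi_l)^2]\le e^{9n}$. In particular all the variables are integrable. A uniform partition of $\Pi_{l+1}$ consists of two independent Poisson samples of level $l$. By \eqref{eq:Mecke}, $\E[Z_l(\Pi_l)]=j(\xi)/\rho(\xi)$. So Lemma \ref{lem:split}(a) and \eqref{eq:rec} give
\begin{equation}\label{eq:tele}
\E[g_{l+1}(\Pi_{l+1})]=\E[g_l(\Pi_l)]-\frac{j(\xi)}{\rho(\xi)}\,\E[u_l(\Pi_l)].
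\end{equation}
By Lemma \ref{lem:propose}, $\E[g_0(\Pi_0)]=(j(\xi)-a(\xi))/\rho(\xi)$. Separating the good samples from the others, and using Lemma \ref{lem:good} and the Cauchy--Schwarz inequality, we find for large $l$
\[
\E|g_l(\Pi_l)|\le e^{9n/2}\bigl(\kappa_l+8^le^{-ct_l/2}\bigr).
\]
This tends to zero. Summing \eqref{eq:tele} over $l$ proves the identity.
\end{proof}

\begin{algorithm}
\caption{Correct$(\xi)$}\label{alg:Correct}
\begin{algorithmic}
\LOOP
\STATE with probability $(1-\kappa)/(1+\kappa)$, \textbf{return} TRUE;
\STATE \textbf{Sample} $l$ with probability $\kappa_l/\kappa$, then a Poisson sample $\Pi$ of level $l$;
\STATE $U\leftarrow u_l(\Pi)/\kappa_l$;
\STATE with probability $(1-U)/2$, \textbf{return} FALSE;
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Algorithm \ref{alg:Correct} returns TRUE with probability $(1-\kappa)j(\xi)/a(\xi)$. The expected number of passes that choose level $l$ is at most $4\kappa_l$.
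\end{lemma}
\begin{proof}
Let $R=1-a(\xi)/j(\xi)$. By Proposition \ref{prop:bias}, $|U|\le1$ and $\E[U]=R/\kappa$. One pass returns TRUE with probability $(1-\kappa)/(1+\kappa)$ and FALSE with probability $(\kappa-R)/(1+\kappa)$. The final answer is thus TRUE with probability $(1-\kappa)/(1-R)$. The expected number of passes is at most $(1+\kappa)/(1-\kappa)$, and each chooses level $l$ with probability $2\kappa_l/(1+\kappa)$.
\end{proof}

\subsection{Simulation of locally stable point processes}

Configurations with more than $10n$ points are so unlikely that an exponentially slow method is good enough for them.

\begin{lemma}\label{lem:crude}
For any configuration $\xi$, a coin of bias $e^{-n}j(\xi)$ can be flipped using on average at most $19e^{2n}$ Poisson processes with intensity $\mu$, with one evaluation of $\rho$ for each, in addition to $\rho(\xi)$.
\end{lemma}
\begin{proof}
With probability $1-\rho(\xi)$ return tails. Otherwise we need a coin of bias $b=e^{-n}j(\xi)/\rho(\xi)$, and $b\ge e^{-2n}$ by Lemma \ref{lem:V}. If $\zeta$ is Poisson with intensity $\mu$, then $(-1)^{|\zeta|}\rho(\xi\zeta)/\rho(\xi)$ lies in $[-1,1]$ and has mean $b$. This yields a coin of bias $(1-b)/2$. Apply Proposition \ref{prop:Huber} with $\varepsilon=e^{-2n}$ and reverse the answer.
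\end{proof}

For integers $k>10n$ put $\pi_k=(1-\kappa)e^nn^k/k!$. Then
\begin{equation}\label{eq:pi}
\pi_k\le e^{-9n}(en)^k/k!,
\end{equation}
so $\sum_{k>10n}\pi_k\le e^{-6n}$.

\begin{algorithm}
\caption{Simulation from the correlation functions}\label{alg:Main}
\begin{algorithmic}
\LOOP
\IF{a fair coin shows heads}
\STATE $\xi\leftarrow$ Propose;
\IF{$\xi\ne$ FAIL and $|\xi|\le10n$ and Correct$(\xi)$}
\RETURN $\xi$ without its marks
\ENDIF
\ELSE
\STATE \textbf{Sample} $k>10n$ with probability $\pi_k$; if no $k$ is chosen, start a new round;
\STATE $\xi\leftarrow k$ independent points with law $\mu/n$;
\STATE with probability $e^{-n}j(\xi)$, \textbf{return} $\xi$; \COMMENT{Lemma \ref{lem:crude}}
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Let $X$ satisfy \textbf{(H1)}, and let $p\ge C_2\log n$ be an even integer. Then Algorithm \ref{alg:Main} stops almost surely, after at most $4$ rounds on average, and its output has exactly the law of $X$.
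\end{theorem}
\begin{proof}
If $\rho(\xi)=0$, then $W(\xi,\cdot)=0$ and $a(\xi)=j(\xi)=0$. So Correct is only called when $\rho(\xi)>0$. By Lemmas \ref{lem:propose} and \ref{lem:correct}, the first branch returns a configuration with sub-probability density $(1-\kappa)j(\xi)\mathbf 1_{\{|\xi|\le10n\}}$. This density does not depend on the marks. By the choice of $\pi_k$, the second branch has density $(1-\kappa)j(\xi)\mathbf 1_{\{|\xi|>10n\}}$. A round therefore succeeds with probability $(1-\kappa)/2\ge1/4$, and given success its output has Janossy density $j$.
\end{proof}

\section{Running time}\label{sec:Run}

\begin{theorem}\label{thm:upper}
Let $X$ satisfy \textbf{(H1)}. The following bounds hold with absolute constants.
\begin{enumerate}
\item[(i)] With $p=2\lceil C_2\log n\rceil$, Algorithm \ref{alg:Main} draws $O(n^2\log n)$ points on average, and it evaluates $\rho$ only on subsets of these points.
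\item[(ii)] Suppose that $X$ is determinantal or Pfaffian and that its kernel can be evaluated. With $p=2\lceil C_3n^2\rceil$, for a large enough absolute constant $C_3$, the algorithm draws $O(n^4)$ points and performs $O(n^{12})$ operations on average.
\end{enumerate}
\end{theorem}
\begin{proof}
By Wald's identity it suffices to bound the expected cost of one round.

(i) Propose draws $nt=C_1pn^2$ points on average. By Lemma \ref{lem:correct}, Correct draws at most $\sum_l4\kappa_lnt_l=O(nt)$. By Lemma \ref{lem:crude}, Wald's identity and \eqref{eq:pi}, the second branch draws at most $\sum_k\pi_k(k+19ne^{2n})=O(1)$.

(ii) The number of points is bounded as in (i). By Lemma \ref{lem:eval} and \eqref{eq:pi}, the second branch takes $O(\sum_k\pi_kk^3e^{2n})=O(1)$ operations on average.

Propose is one Gaussian elimination, as in \cite{Poulson,EJS}. In a state $(\alpha,\beta)$ that is reached, $W(\alpha,\beta)>0$, so the matrix in the proof of Lemma \ref{lem:eval} is invertible. We store its Schur complement on the unprocessed points. The diagonal entry at $y$, or the Pfaffian of the diagonal block at $y$, equals $W(\alpha y,\beta)/W(\alpha,\beta)$. An update costs $O(|\Omega|^2)$. The expected total is $O((nt)^3)=O(n^{12})$.

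Finally, consider a pass of Correct at level $l$. If $|\Pi|>6nt_l$, then $u_l(\Pi)=0$ by \eqref{eq:large}, and nothing is computed. Otherwise every configuration in the recursion has at most $M=6nt_l$ points. There are at most $l$ calls to Split and $l+1$ tests of goodness. A call to Split has at most $M$ steps, and each step involves $O(M)$ vectors with $O((M+1)^m)$ coordinates. Each coordinate is obtained from $O(1)$ sums of the form \eqref{eq:W}, at a cost $O(M^3)$. By \eqref{eq:large} and \eqref{eq:trunc}, a test of goodness costs no more. Since $m=\lceil18n\rceil$, the pass costs at most $(nt2^l)^{Cn}$ for an absolute constant $C$. By Lemma \ref{lem:correct}, the expected cost of these passes is at most
\[
4e^{-p/2}(nt)^{Cn}\sum_{l\ge0}2^{Cnl-l^2/6}\le e^{-p/2}(C_1pn^2)^{Cn}e^{C'n^2},
\]
with $C'$ absolute. This is at most $1$ when $C_3$ is large.
\end{proof}

We now show that (i) is optimal up to the logarithm. Here an algorithm may evaluate $\rho$ on any configurations, chosen adaptively, and its computation is unrestricted. We count the distinct points that occur in its queries.

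\begin{theorem}\label{thm:lower}
Let $n\ge32$, $E=[0,1]$ and $\mu=n\,\mathrm{Leb}$. Suppose that, for every process satisfying \eqref{eq:LS}, an algorithm uses at most $M$ points on average and returns a configuration whose law is within $1/20$ of that of the process in total variation. Then $M\ge cn^2$ for an absolute constant $c>0$.
\end{theorem}
\begin{proof}
Let $k=\lfloor n/4\rfloor$ and $e_d(z)=\sum_{0\le i\le d}z^i/i!$, with $e_d=0$ for $d<0$. For a Borel set $A$ with $\mu(A)=2k-h$ and $h\ge0$, put
\[
j_A(\xi)=\mathbf 1_{\{\xi\subseteq A\}}\,e_{k-|\xi|}(h)/e_k(2k).
\]
By the binomial formula,
\begin{equation}\label{eq:rhoA}
\rho_A(\xi)=\mathbf 1_{\{\xi\subseteq A\}}\,e_{k-|\xi|}(2k)/e_k(2k).
\end{equation}
In particular $\rho_A(\emptyset)=1$, so $j_A$ is the Janossy density of a process $X_A$. It satisfies \eqref{eq:LS}. The right side of \eqref{eq:rhoA} does not involve $h$, so a query reveals at most which of its points lie in $A$. On the other hand,
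\[
\Pr(|X_A|=k)=b\Bigl(1-\frac h{2k}\Bigr)^k,\qquad b=\frac{(2k)^k}{k!\,e_k(2k)}\ge\frac12 .
\]
The values at $h=1$ and $h=5$ differ by at least $\frac12(\frac12-e^{-5/2})>\frac15$.

For $h\in\{1,5\}$, cut $[0,1]$ into $Q$ equal cells, and put each of them in $A$ independently with probability $q_h=(2k-h)/n\in[1/4,1/2]$. Then $\mu(A)\to2k-h$ in probability as $Q\to\infty$. Answer the queries by \eqref{eq:rhoA}, and interrupt the algorithm if it asks for more than $40M$ points. By Markov's inequality, the probabilities that it finishes and returns $k$ points differ between the two values of $h$ by at least
\[
\tfrac15-\tfrac2{20}-\tfrac1{40}-o(1)=\tfrac3{40}-o(1).
\]
The interrupted run is a function of the algorithm's own randomness and of $\lfloor40M\rfloor$ independent bits of bias $q_h$. The relative entropy between the laws of one bit is at most $(q_1-q_5)^2/(q_5(1-q_5))\le86/n^2$. Letting $Q\to\infty$, Pinsker's inequality gives $(3/40)^2\le20M\cdot86/n^2$.
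\end{proof}

Theorem \ref{thm:lower} concerns the whole locally stable class. We do not claim it for the determinantal or Pfaffian subclasses.

\begin{remark}\label{rem:need}
The bound in \textbf{(H1)} has to be known, for the reason found by Keane and O'Brien \cite{KO} for coins. On $[0,1]$ with $\nu=2\,\mathrm{Leb}$, consider the kernels $\mathbf 1_A(x)\mathbf 1_A(y)$ with $\nu(A)<1$. Each defines a locally stable process, which is empty with probability $1-\nu(A)$. Suppose that one algorithm stops almost surely and is exact for all of them. For $A=\emptyset$ and some $M$, it returns $\emptyset$ after examining at most $M$ points, with probability at least $1/2$. Now form $A$ from $Q$ cells as above, each with probability $1/2-\varepsilon$. These points avoid $A$ with probability at least $2^{-M}$. Letting $Q\to\infty$ gives $2^{-M-1}\le2\varepsilon$ for every small $\varepsilon>0$, a contradiction.
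\end{remark}

\section{Application to examples in stationary models}\label{sec:App}

To apply Theorem \ref{thm:upper}(ii), we only need a function $H$ as in \textbf{(H1)}. We return to a general reference measure $\nu$.

\subsection{Determinantal models with attraction}

The following proposition extends the Hermitian bound of \cite{GY}, used in \cite{DFL}, to kernels without symmetry.

\begin{proposition}\label{prop:accretive}
Let $v$ be a measurable map from $E$ to a separable Hilbert space with $\int\|v\|^2d\nu<\infty$, and let $\Sigma z=\int\langle z,v(x)\rangle v(x)\,d\nu(x)$. Let $T$ be a bounded invertible operator such that, for some $\delta>0$ and all $z$,
\[
\operatorname{Re}\langle T^{-1}z,z\rangle\ge\langle\Sigma z,z\rangle+\delta\|z\|^2 .
\]
Suppose that the space is real or that $T$ is self-adjoint. Then $\mathbb K(x,y)=\langle Tv(y),v(x)\rangle$ defines a determinantal process, and $j(\xi x)\le\delta^{-1}\|v(x)\|^2j(\xi)$.
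\end{proposition}
\begin{proof}
Let $G=T^{-1}-\Sigma$. Its real part is at least $\delta$, so $G$ and all its compressions have inverses of norm at most $1/\delta$. As $G^{-1}=T+T\Sigma G^{-1}$, the resolvent kernel of $\mathbb K$ is $J(x,y)=\langle G^{-1}v(y),v(x)\rangle$. The classical formula for Fredholm minors gives
\[
j(\xi):=\int(-1)^{|\zeta|}\det\mathbb K(\xi\zeta)\,d\zeta=\det(I-T\Sigma)\det J(\xi).
\]
The number $\det(I-sT\Sigma)$ is real and nonzero for $0\le s\le1$, and hence positive.

If the vectors $v(y)$, $y\in\xi$, are linearly dependent, then $\det J(\xi)=\det J(\xi x)=0$. Otherwise let $G_\xi$ be the compression of $G$ to their orthogonal complement, and let $z$ be the projection of $v(x)$ on that complement. Replacing $v(x)$ by $z$ does not change $\det J(\xi x)$. By block inversion, the Schur complement of $G^{-1}$ on the orthogonal complement is $G_\xi^{-1}$. Thus
\[
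\det J(\xi x)=\det J(\xi)\,\langle G_\xi^{-1}z,z\rangle ,\qquad0\le\langle G_\xi^{-1}z,z\rangle\le\|v(x)\|^2/\delta .
\]
By induction $j\ge0$, and $j$ satisfies the stated bound. Finally $|\det\mathbb K(\xi)|\le\prod_{x\in\xi}\|T\|\|v(x)\|^2$, so the series converge absolutely and the binomial formula gives $\int j(\xi\zeta)\,d\zeta=\det\mathbb K(\xi)$. Hence $j$ is a Janossy density with the required correlation function.
\end{proof}

Let $\mathbb K_0$ be the Gaussian, Mat\'ern or Cauchy kernel of \cite{LMR,DFL}, with intensity $\rho_0$ and range $\alpha$, on a bounded Borel set $\Lambda\subset\mathbb R^2$. Its operator norm is at most the maximum of its spectral density, which is $\lambda=(\alpha/\alpha_{\max})^2$. For real $b$, consider on $\Lambda\times\{1,2\}$ the kernel
\[
\mathbb K((x,i),(y,i'))=\mathbb K_0(x-y)\,\tau_{ii'},\qquad\tau=\begin{pmatrix}1&b\\-b&1\end{pmatrix}.
\]
Write $\mathbb K_0(x-y)=\langle v_0(y),v_0(x)\rangle$ in a real Hilbert space, and take $v(x,i)=v_0(x)\otimes e_i$ and $T=I\otimes\tau$. Proposition \ref{prop:accretive} applies whenever
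\[
\delta=(1+b^2)^{-1}-\lambda>0 .
\]
Each type alone is the usual repulsive model with kernel $\mathbb K_0$. The two types attract each other, with cross pair correlation $1+b^2\mathbb K_0(x-y)^2/\rho_0^2$, which no Hermitian kernel can produce when $b\neq0$. Theorem \ref{thm:upper}(ii) applies with $n=\max(2,2\rho_0|\Lambda|/\delta)$. The case $b=0$ gives the three models of \cite{DFL}, for $\alpha<\alpha_{\max}$, with no Fourier approximation.

\subsection{Thinned sine processes}

For $\beta\in\{1,4\}$, let $\mathrm{Sine}_\beta$ be the bulk limit of the circular $\beta$-ensemble, scaled to unit intensity. It is a Pfaffian process with an explicit kernel, and its correlation functions are the pointwise limits of those of the ensemble \cite{Dyson}. The proof below adapts the isotropic averaging argument of Thoma \cite{Thoma} to the circle.

\begin{proposition}\label{prop:sine}
Let $\beta\in\{1,4\}$ and $0<\delta<1$, let $\Lambda\subset\mathbb R$ be a bounded Borel set, and let $q:\Lambda\to[0,1-\delta]$ be measurable. Keep each point $x$ of $\mathrm{Sine}_\beta$ in $\Lambda$ independently with probability $q(x)$. The resulting Pfaffian process satisfies $j(\xi x)\le(C_\beta/\delta)j(\xi)$ with respect to Lebesgue measure, where $C_\beta$ depends only on $\beta$.
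\end{proposition}
\begin{proof}
Consider $N$ points on $\mathbb R/N\mathbb Z$ with density proportional to $\prod_{i<k}|z_{x_i}-z_{x_k}|^\beta$, where $z_x=e^{2\pi\mathrm ix/N}$. We first show that their correlation function satisfies
\begin{equation}\label{eq:Palm}
\rho_N(\xi x)\le C_\beta\,\rho_N(\xi)
\end{equation}
uniformly in $N$ and $\xi$. We may assume that $|\xi|<N$ and $\rho_N(\xi)>0$. The ratio $u(x)=\rho_N(\xi x)/\rho_N(\xi)$ is the intensity of the remaining points given $\xi$. It has the form
\[
u(x)=\int|P(z_x)|^\beta\,\omega(dP),
\]
where $P$ is the monic polynomial whose roots are the other $N-1$ points, including those of $\xi$, and $\omega$ is a finite measure that does not depend on $x$.

Let $r=e^{-1/N}$. For $|z|=|z'|=1$ we have $r^{-1}|rz-z'|^2\ge|z-z'|^2+N^{-2}$. Suppose that at least $k$ of the other points lie within distance $1$ of $x$. With $\vartheta=(1+(2\pi)^{-2})^{-\beta/2}<1$, subharmonicity of $|P|^\beta$ gives
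\[
|P(z_x)|^\beta\le e^{\beta/2}\vartheta^k|P(rz_x)|^\beta\le e^{\beta/2}\vartheta^k\int\phi(x-y)|P(z_y)|^\beta\,dy .
\]
Here $\phi$ is the Poisson kernel, a probability density with $\phi(y)\le3/(1+y^2)$ for $|y|\le N/2$.

Let $A$ be the supremum of $\int_Iu$ over intervals $I$ of length $1$, so that $A\le N$. Taking $k=0$ gives $\sup u\le Ce^{\beta/2}A$ with $C$ absolute. For general $k$, the points with at least $k$ neighbours within distance $1$ have intensity at most $e^{\beta/2}\vartheta^k\sup u$. An interval of length $1$ contains at most $k$ points with fewer than $k$ such neighbours. Hence
\[
A\le k+Ce^\beta\vartheta^kA .
\]
Choosing $k=k(\beta)$ with $Ce^\beta\vartheta^k\le1/2$ gives $A\le2k$, and \eqref{eq:Palm} follows.

After thinning with the constant retention probability $1-\delta$, the Janossy density on the circle is $j_N(\xi)=(1-\delta)^{|\xi|}\delta^{N-|\xi|}\rho_N(\xi)$. Thus $j_N(\xi x)\le(C_\beta/\delta)j_N(\xi)$. For large $N$, thin again with $q'=q\mathbf 1_\Lambda/(1-\delta)$. The Janossy density becomes
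\[
\prod_{x\in\xi}q'(x)\int j_N(\xi\zeta)\prod_{y\in\zeta}(1-q'(y))\,d\zeta ,
\]
which satisfies the same inequality. This density is also the alternating series $V_1$ formed from the correlation function $\rho_N(\xi)\prod_{x\in\xi}q(x)$ on $\Lambda$. By \eqref{eq:Palm}, $\rho_N(\xi)\le C_\beta^{|\xi|}$. So the inequality passes to the limit $N\to\infty$ by dominated convergence. The limit is Pfaffian, since thinning multiplies the kernel by $\sqrt{q(x)q(y)}$.
\end{proof}

By Theorem \ref{thm:upper}(ii), these thinned processes can be simulated exactly from the values of their kernels, in expected time polynomial in $|\Lambda|$ and $1/\delta$, with no regularity of $q$ or $\Lambda$. This bound does not cover the unthinned case $\delta=0$.

\end{document}
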